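\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{Optimal Deterministic Mechanisms for Constrained Heterogeneous Two-facility Location on a Line with Max-variant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Deterministic Mechanisms with Max-variant Cost}
\institute{}
\maketitle

\begin{abstract}
We study deterministic mechanisms without money that place two heterogeneous facilities at different elements of a multiset of alternative locations on the real line. Each agent has a private location and is publicly known to be interested in one facility or in both. Her cost is the largest distance to a facility of interest. Zhao et al.\ obtained approximation ratios $2n+1$ for the sum cost and 9 for the maximum cost, and Lotfi and Voudouris improved them to 11 and 5 with a single mechanism.

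We give a group strategyproof mechanism with ratio 7 for the sum cost. This matches a lower bound of Kanellopoulos and Voudouris, so 7 is the optimal deterministic ratio. The same mechanism has ratio 5 for the maximum cost. We also prove that, for $n\ge4$ agents, a deterministic strategyproof mechanism with ratio below 5 for the maximum cost has ratio at least $n-2$ for the sum cost. Hence such a mechanism can guarantee constants $\alpha$ for the sum cost and $\beta$ for the maximum cost if and only if $\alpha\ge7$ and $\beta\ge5$. Finally, our mechanism is 7-approximate for every monotone symmetric norm of the agents' costs.

\keywords{Mechanism design \and Facility location \and Strategyproof \and Max-variant \and Simultaneous approximation}
\end{abstract}

\section{Introduction}

In a constrained heterogeneous two-facility location game, a planner has to build two facilities of different kinds. Only finitely many sites on a line are available, and a site can host one facility. The planner knows which facilities each agent needs, but has to ask the agents where they are. Under the Max-variant cost, an agent who needs both facilities pays the larger of her two distances, as does a workshop that cannot start until deliveries from two depots have arrived. The planner wants a rule that no agent can manipulate and that approximately minimizes the sum cost or the maximum cost.

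Zhao et al.~\cite{Zhao2022} introduced this model. In the compulsory setting, where everybody needs both facilities, they showed that the best deterministic ratio is 3 for each objective. In the optional setting, where some agents may need only one facility, they proved upper bounds of $2n+1$ for the sum cost and 9 for the maximum cost, and asked for better bounds. Lotfi \& Voudouris~\cite{Lotfi2024} achieved 11 and 5 with one mechanism. They asked whether this pair can be improved, and what happens for objectives between the two, such as the sum of the $k$ largest costs.

In this paper, we determine the best deterministic ratio for the sum cost in the optional setting, and all pairs of constant ratios that one deterministic mechanism can achieve for the two objectives.

\subsection{Our Contribution}

All results concern deterministic mechanisms for two facilities on the line, with private locations and public facility preferences. Section~\ref{model} gives the model.

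In Section~\ref{sum}, we present a group strategyproof mechanism with ratio 7 for the sum cost (Theorem~\ref{sc-upper}). This improves the bound 11 of \cite{Lotfi2024} and meets the lower bound of \cite{KV2026}.

In Section~\ref{max}, we show that a strategyproof mechanism with ratio below 5 for the maximum cost has ratio at least $2\lfloor n/2\rfloor-1$ for the sum cost, for every $n\ge4$ (Theorem~\ref{tradeoff}). Our mechanism has ratio 5 for the maximum cost (Theorem~\ref{mc-upper}). Thus $(7,5)$ is the unique best pair of constant ratios, which answers the first question of \cite{Lotfi2024}.

In Section~\ref{general}, we show that the same mechanism is 7-approximate for all monotone symmetric norms of the cost vector, including the sum of the $k$ largest costs (Theorem~\ref{norms}). Its guarantees also hold when each agent who needs both facilities combines her two distances by her own $L_q$-norm.

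\subsection{Related Work}

Strategyproof location rules on the line go back to Moulin~\cite{Moulin1980}, whose medians with fixed dummy points we use below. Procaccia \& Tennenholtz~\cite{Procaccia2013} began the study of their approximation ratios. For one facility with alternative locations, the best deterministic ratio is 3, by Feldman et al.~\cite{Feldman2016} for the sum cost and by Tang et al.~\cite{Tang2020} for the maximum cost. Heterogeneous facilities with private preferences were studied by Serafino \& Ventre~\cite{SV2016} and Chen et al.~\cite{Chen2020}. Han et al.~\cite{Han2023} considered several objectives at once without incentives, and Gruszecki \& Anshelevich~\cite{GA2026} considered populations that mix max-type and sum-type agents.

Kanellopoulos et al.~\cite{KVZ} studied the Sum-variant of our problem, in which an agent adds her distances. They obtained ratio 7 for the sum cost and, with another mechanism, ratio 3 for the maximum cost. Kanellopoulos \& Voudouris~\cite{KV2026} proved a lower bound of 7 for the sum cost on instances where every agent needs one facility, correcting a smaller upper bound claimed earlier for these instances. The two variants coincide there, so this lower bound holds in our model. Upper bounds for general instances do not carry over in this way, and the reduction between the variants in \cite{Lotfi2024} loses a factor of 2.

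The closest work is the Conditional-Median mechanism of Lotfi \& Voudouris~\cite{Lotfi2024}, of which ours is a modification. We keep its division into two branches, and we keep its first branch, whose analysis we improve from 11 to 7. Its second branch, as in \cite{Zhao2022}, selects the two sites nearest to the median of the agents who need both facilities. The ratio 11 is tight for that branch~\cite{Lotfi2024}, so the rule itself has to change. We let the larger group of single-facility agents take part in the median, and give their facility the nearer site.

\section{Model}\label{model}

There are agents $N=\{1,\ldots,n\}$ and facilities $F_1,F_2$. Agent $i$ has a private location $x_i\in\mathbb{R}$ and a public nonempty preference $p_i\subseteq\{F_1,F_2\}$. We write $\mathbf{x}$ and $\mathbf{p}$ for the profiles, and $\mathbf{x}_S=(x_i)_{i\in S}$ for $S\subseteq N$.

The alternative locations form a multiset $A=\{a_1,\ldots,a_m\}$ of real numbers, with $m\ge2$. Copies of the same number count as different elements, and $A\setminus\{y\}$ is obtained by deleting the single element $y$. A solution is a pair $\mathbf{y}=(y_1,y_2)$ with $y_1\in A$ and $y_2\in A\setminus\{y_1\}$.

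\vspace{1.2ex}
\noindent\textbf{Individual and Social Objectives.}
The Max-variant cost of agent $i$ is $c_i(\mathbf{y})=\max_{F_k\in p_i}|x_i-y_k|$. The sum cost is $sc(\mathbf{y})=\sum_{i}c_i(\mathbf{y})$ and the maximum cost is $mc(\mathbf{y})=\max_i c_i(\mathbf{y})$.

\begin{definition}
A \textbf{deterministic mechanism} $f$ assigns a solution to every instance $(\mathbf{x},\mathbf{p},A)$. It is \textbf{group strategyproof} if, in every instance, no nonempty set of agents can misreport their locations so that the true cost of each of them strictly decreases. It is \textbf{strategyproof} if this holds for sets of one agent.
\end{definition}

\begin{definition}
The \textbf{approximation ratio} of $f$ under an objective is the least $\rho\ge1$ such that, in every instance, the value of the output is at most $\rho$ times the optimal value. It is infinite if there is no such $\rho$.
\end{definition}

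Costs are Max-variant unless stated otherwise. Our main lemmas need only three properties of the maximum, so we state them for the following class.

\begin{definition}
The costs are \textbf{admissible} if an agent with $p_i=\{F_k\}$ has cost $|x_i-y_k|$, and an agent with $p_i=\{F_1,F_2\}$ has cost $\varphi_i(|x_i-y_1|,|x_i-y_2|)$, where for all $s,t,h\ge0$:
\begin{itemize}
\item[] (C1) $\varphi_i$ is symmetric and nondecreasing in each argument;
\item[] (C2) $\varphi_i(s,t)\ge\max\{s,t\}$;
\item[] (C3) $\varphi_i(s+h,t)\le\varphi_i(s,t)+h$.
\end{itemize}
\end{definition}

\noindent\textbf{Notations.}
Let $N_k$ be the set of agents with $p_i=\{F_k\}$, and $N_{1,2}$ the set of agents with $p_i=\{F_1,F_2\}$. Their sizes are $n_1,n_2,n_{1,2}$. For a list of $r\ge1$ numbers, $\mathrm{med}$ is the $\lceil r/2\rceil$th smallest, $\mathrm{lt}$ the smallest and $\mathrm{rt}$ the largest. For $z\in\mathbb{R}$ and nonempty $B\subseteq A$, let $\mathrm{nr}(z,B)$ be the element of $B$ nearest to $z$, with ties going to the smallest index. Let $P(z)$ be the solution $(y_1,y_2)$ with $y_1=\mathrm{nr}(z,A)$ and $y_2=\mathrm{nr}(z,A\setminus\{y_1\})$.

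\section{Optional Setting}\label{optional}

In this section, the sets $N_1,N_2,N_{1,2}$ are arbitrary. Since they are public, our mechanisms first rename the facilities so that $n_1\ge n_2$. Their incentive properties come from the following form of the usual median argument. Proofs are in the appendix.

\begin{lemma}\label{median}
Let $z$ be the median of the locations of a nonempty set $G\subseteq N$, possibly together with some fixed dummy points. Suppose that a misreport by $S\subseteq N$ changes this median to $z'\ne z$. Then some $i\in S\cap G$ satisfies both of the following.
\begin{itemize}
\item[(a)] $|x_i-\mathrm{nr}(z,B)|\le|x_i-\mathrm{nr}(z',B)|$ for every nonempty $B\subseteq A$.
\item[(b)] The two elements of $P(z)$ can be matched with the two elements of $P(z')$ so that each is at least as close to $x_i$ as its partner.
\end{itemize}
\end{lemma}

\subsection{Sum Cost}\label{sum}

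The following lower bound is known. The appendix includes a short proof for completeness.

\begin{proposition}[{\cite[Theorem 3.2]{KV2026}}]\label{sc-lower}
No deterministic strategyproof mechanism has approximation ratio below 7 under the sum cost objective, even on instances with $N_{1,2}=\emptyset$.
\end{proposition}

When $N_{1,2}$ is the largest group, it is natural to output $P(z)$ for a median $z$. If $z$ is the median of $N_{1,2}$ alone, almost two thirds of the agents may be ignored. However, $P(z)$ always puts $F_1$ at the location nearest to $z$. By Lemma~\ref{median}, the agents of $N_1$ can therefore join in the choice of $z$ without any gain from lying.

\vspace{1.2ex}\noindent\textit{Mechanism 1.}
On an instance with $n_1\ge n_2$, choose $\mathbf{y}=(y_1,y_2)$ as follows:
\begin{itemize}
\item[$\bullet$] if $n_{1,2}\le n_1$, let
\[
y_1=\mathrm{nr}\big(\mathrm{med}(\mathbf{x}_{N_1}),A\big),\qquad
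y_2=\mathrm{nr}\big(\mathrm{med}(\mathbf{x}_{N_2\cup N_{1,2}}),A\setminus\{y_1\}\big),
\]
where $y_2$ is the free element of smallest index if $N_2\cup N_{1,2}=\emptyset$;
\item[$\bullet$] if $n_{1,2}>n_1$, let $\mathbf{y}=P\big(\mathrm{med}(\mathbf{x}_{N_1\cup N_{1,2}})\big)$.
\end{itemize}

\begin{lemma}\label{gsp}
Mechanism 1 is group strategyproof for all admissible costs.
\end{lemma}

To compare the output with another solution, we charge the increase in each agent's cost to the costs that agents have in that solution. The next lemma bounds both what an agent charges and what she is charged.

\begin{lemma}\label{charging}
Let the costs be admissible, let $\mathbf{y}$ be the output of Mechanism 1, and let $\mathbf{o}$ be any solution.
\begin{itemize}
\item[(a)] There is a nonnegative $n\times n$ matrix $W$, with every row sum and every column sum at most 6, such that
\[
c_i(\mathbf{y})\le c_i(\mathbf{o})+\sum_{j\in N}W_{ij}\,c_j(\mathbf{o})\qquad\text{for all }i\in N.
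\]
\item[(b)] $c_i(\mathbf{y})\le c_i(\mathbf{o})+4\,mc(\mathbf{o})$ for all $i\in N$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{sc-upper}
Mechanism 1 is group strategyproof, and its approximation ratio under the sum cost objective is 7. This is optimal among deterministic strategyproof mechanisms.
\end{theorem}

\subsection{Maximum Cost}\label{max}

We first show that a ratio below 5 for the maximum cost rules out every constant ratio for the sum cost. When two groups compete for a site, one of them must lose it. A ratio below 5 then forces the mechanism to let one member of that group overrule all the others, and strategyproofness preserves her power when the others are far away.

\begin{theorem}\label{tradeoff}
Let $n\ge4$, and consider instances with $n$ agents, $N_{1,2}=\emptyset$ and four distinct alternative locations. If a deterministic strategyproof mechanism has ratio below 5 under the maximum cost objective on these instances, then its ratio under the sum cost objective on them is at least $2\lfloor n/2\rfloor-1$.
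\end{theorem}

\begin{theorem}\label{mc-upper}
The approximation ratio of Mechanism 1 under the maximum cost objective is 5. Moreover, for real constants $\alpha,\beta$ independent of $n$, there is a deterministic strategyproof mechanism with ratio at most $\alpha$ for the sum cost and at most $\beta$ for the maximum cost if and only if $\alpha\ge7$ and $\beta\ge5$.
\end{theorem}

The linear growth in Theorem~\ref{tradeoff} has the right order, because ratio 3 is achievable for the maximum cost alone. We do not claim this ratio as new: it is shown in \cite{Zhao2022} when $N_{1,2}\neq\emptyset$, and in \cite{KVZ} when $N_{1,2}=\emptyset$. We record a short version that covers multisets and coalitions.

\vspace{1.2ex}\noindent\textit{Mechanism 2.}
On an instance with $n_1\ge n_2$, choose $\mathbf{y}=(y_1,y_2)$ as follows:
\begin{itemize}
\item[$\bullet$] if $n_{1,2}>0$, let $\mathbf{y}=P(\mathrm{lt}(\mathbf{x}_{N_{1,2}}))$;
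\item[$\bullet$] if $n_{1,2}=0$, let $y_1=\mathrm{nr}(\mathrm{lt}(\mathbf{x}_{N_1}),A)$ and $y_2=\mathrm{nr}(z_2,A\setminus\{y_1\})$, where $z_2$ is the point of $[\mathrm{lt}(\mathbf{x}_{N_2}),\mathrm{rt}(\mathbf{x}_{N_2})]$ nearest to $y_1$ (and $z_2=y_1$ if $N_2=\emptyset$).
\end{itemize}

\begin{proposition}\label{three}
Mechanism 2 is group strategyproof, with ratio at most 3 for the maximum cost and at most $3n$ for the sum cost.
\end{proposition}

Thus, for $3\le\beta<5$, the best sum cost ratio of a deterministic strategyproof mechanism with maximum cost ratio at most $\beta$ is $\Theta(n)$. At $\beta=5$ it drops to 7, and it does not improve for larger $\beta$.

\section{General Costs}\label{general}

A norm on $\mathbb{R}^n$ is \textit{symmetric} if it is invariant under permutations of the coordinates. It is \textit{monotone} if $0\le\mathbf{c}\le\mathbf{d}$ coordinatewise implies $\|\mathbf{c}\|\le\|\mathbf{d}\|$. Examples are the $L_p$-norms and the sum of the $k$ largest absolute values. Since Lemma~\ref{charging} bounds rows as well as columns, it handles all such objectives together.

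\begin{theorem}\label{norms}
For all admissible costs, Mechanism 1 is group strategyproof and has ratio at most 5 under the maximum cost objective. Its output $\mathbf{y}$ satisfies
\[
\big\|(c_i(\mathbf{y}))_{i\in N}\big\|\le7\,\big\|(c_i(\mathbf{o}))_{i\in N}\big\|
\]
for every solution $\mathbf{o}$ and every monotone symmetric norm.
\end{theorem}

Every $L_q$-norm of the two distances, $1\le q\le\infty$, satisfies (C1)--(C3). So Theorem~\ref{norms} covers the Max-variant, the Sum-variant and any mixture of the two, and the planner need not know the functions $\varphi_i$. Proposition~\ref{sc-lower} and Theorem~\ref{tradeoff} use no agent of $N_{1,2}$, so the pair $(7,5)$ is optimal in each of these models.

\section{Conclusion}

For two heterogeneous facilities at alternative locations on a line, with Max-variant cost and public optional preferences, the best deterministic strategyproof ratio for the sum cost is 7. One group strategyproof mechanism attains it together with ratio 5 for the maximum cost, and lowering the 5 makes the sum cost ratio at least linear in $n$.

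Several questions remain. First, 7 is the best bound that holds for all monotone symmetric norms, but we do not know the best ratio for a fixed $L_p$-norm with $1<p<\infty$. Second, randomization helps in the Sum-variant~\cite{KV2026}, and it may also change the trade-off between the two objectives. Third, our results do not address the optional setting with three or more facilities.

\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma \ref{median}}

\begin{proof}
Let the median be the $k$th smallest point of the list. If $z'<z$, then fewer than $k$ points are smaller than $z$ before the misreport, and at least $k$ are afterwards. So some $i\in S\cap G$ has $x_i\ge z$. If $z'>z$, then at least $k$ points are at most $z$ before the misreport, and fewer than $k$ are afterwards. So some $i\in S\cap G$ has $x_i\le z$. In both cases, $x_i=z+\lambda(z-z')$ for some $\lambda\ge0$.

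Suppose that $a,b\in A$ satisfy $|z-a|\le|z-b|$ and $|z'-b|\le|z'-a|$. The function $h(w)=(w-a)^2-(w-b)^2$ is affine and $h(z)\le0\le h(z')$. Hence $h(x_i)=h(z)+\lambda(h(z)-h(z'))\le0$, that is, $|x_i-a|\le|x_i-b|$.

Taking $a=\mathrm{nr}(z,B)$ and $b=\mathrm{nr}(z',B)$ gives (a). For (b), match each common element of $P(z)$ and $P(z')$ with itself, and match the remaining elements arbitrarily. If $a$ belongs only to $P(z)$ and $b$ only to $P(z')$, then $a,b$ satisfy the two inequalities above, so $|x_i-a|\le|x_i-b|$.
\qed
\end{proof}

\subsection{Proof of Proposition \ref{sc-lower}}

Here and in the proof of Theorem~\ref{tradeoff} we use a standard fact, known as partial group strategyproofness~\cite{Lu2010}.

\vspace{1.1ex}\noindent\textbf{Claim 1.}
Under a strategyproof mechanism, agents of $N_k$ who share a location $x$ cannot bring $F_k$ strictly closer to $x$ by a joint misreport.

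\vspace{1.1ex}
To see this, change their reports one at a time. The agent who moves is at $x$ in the profile before her step, so no step decreases the distance from $x$ to $F_k$.

\begin{proof}
Suppose that a strategyproof mechanism has ratio $\rho<7$. Choose $\varepsilon\in(0,1)$ with $\rho(1+3\varepsilon)<7-3\varepsilon$. Let $A=\{-2,0,2\}$, $n_1=n_2=2$ and $n_{1,2}=0$. Let $g_k(s,t)$ be the location of $F_k$ when the agents of $N_k$ report $s,t$ and the other two agents report $\varepsilon$. Then, for $k=1,2$,
\begin{equation}\label{forced}
g_k(-2,-1+\varepsilon)=-2,\qquad g_k(1-\varepsilon,2)=2.
\end{equation}
Indeed, in both profiles the stated location, with the other facility at 0, gives sum cost $1+3\varepsilon$. Any other location of $F_k$ gives sum cost at least $7-3\varepsilon$.

By Eq.~(\ref{forced}) and Claim 1, neither facility is at $-2$ when all agents are at $\varepsilon$. So one of them, say $F_k$, is at 0. Write $g=g_k$. Then $g(\varepsilon,\varepsilon)=0$, and Claim 1 gives $g(-\varepsilon,-\varepsilon)=0$. The unique favorite location of an agent at $\pm(1-\varepsilon)$ is 0. So Eq.~(\ref{forced}) and strategyproofness give $g(-2,t)\ne0$ and $g(s,2)\ne0$ for all $s,t$.

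If $g(-2,2)=2$, strategyproofness for the second agent gives $g(-2,\varepsilon)=2$. The first agent, at $-2$, then gains by reporting $\varepsilon$. If $g(-2,2)=-2$, strategyproofness for the first agent gives $g(-\varepsilon,2)=-2$. The second agent, at 2, then gains by reporting $-\varepsilon$. Both cases are contradictions.
\qed
\end{proof}

\subsection{Proof of Lemma \ref{gsp}}

\begin{proof}
The branch depends only on public information. Consider a misreport by a nonempty set $S$. If it changes none of the medians used, the output is unchanged. So assume that it changes one.

\textit{Case 1:} $n_{1,2}\le n_1$. If the median of $N_1$ changes, some agent of $S\cap N_1$ does not gain, by Lemma~\ref{median}(a). Otherwise the element $y_1$ is unchanged and the median of $N_2\cup N_{1,2}$ changes. By Lemma~\ref{median}(a) with $B=A\setminus\{y_1\}$, some agent of $S$ does not get closer to $F_2$. Her distance to $F_1$ stays the same, so she does not gain.

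\textit{Case 2:} $n_{1,2}>n_1$. Take the agent $i\in S$ given by Lemma~\ref{median} for $G=N_1\cup N_{1,2}$. If $i\in N_1$, she does not gain by (a). If $i\in N_{1,2}$, she does not gain by (b) and (C1).
\qed
\end{proof}

\subsection{Proof of Lemma \ref{charging}}

\begin{proof}
Write $\mathbf{o}=(o_1,o_2)$, $\delta=|o_1-o_2|$, $d_i=c_i(\mathbf{o})$ and $\Delta_i=c_i(\mathbf{y})-d_i$. By (C2), $|x_i-o_k|\le d_i$ whenever $F_k\in p_i$. In particular,
\begin{equation}\label{gap}
\delta\le|x_i-o_1|+|x_i-o_2|\le2d_i\qquad\text{for }i\in N_{1,2}.
\end{equation}

For nonempty $H\subseteq N$, let $\bar d(H)=\frac1{|H|}\sum_{j\in H}d_j$. We will bound each $\Delta_i$ by a nonnegative linear combination of the $d_j$, and its coefficients form row $i$ of $W$. A term $\lambda\bar d(H)$ adds $\lambda$ to the row sum and $\lambda/|H|$ to the sum of each column in $H$.

Define the detour $D(x,z,o)=|x-z|+|z-o|-|x-o|$. It is zero if $z$ lies weakly between $x$ and $o$, and in general
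\begin{equation}\label{detour}
0\le D(x,z,o)\le2\min\{|x-z|,|z-o|\}.
\end{equation}

Let $z=\mathrm{med}(\mathbf{x}_G)$ for a nonempty $G\subseteq N$. We call $\{i\in G\mid x_i\le z\}$ a \textit{half of $G$ opposite to $o$} if $o\ge z$, and we call $\{i\in G\mid x_i\ge z\}$ a half of $G$ opposite to $o$ if $o\le z$. Such a half $H$ satisfies $|H|\ge|G|/2\ge|G\setminus H|$, and
\begin{equation}\label{half}
D(x_i,z,o)=0\quad\text{and}\quad|z-o|\le|x_i-o|\qquad\text{for }i\in H.
\end{equation}

\textit{Case 1:} $n_{1,2}\le n_1$. Then $N_1\ne\emptyset$. Let $z_1=\mathrm{med}(\mathbf{x}_{N_1})$, and let $H_1$ be a half of $N_1$ opposite to $o_1$. The choice of $y_1$ and Eq.~(\ref{half}) give $|z_1-y_1|\le|z_1-o_1|\le\bar d(H_1)$. Hence
\begin{equation}\label{shift}
|y_1-o_1|\le2\bar d(H_1).
\end{equation}
For $i\in N_1$ we have $\Delta_i\le D(x_i,z_1,o_1)$, and so
\begin{equation}\label{rows1}
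\Delta_i\le0\quad(i\in H_1),\qquad\Delta_i\le2\bar d(H_1)\quad(i\in N_1\setminus H_1).
\end{equation}

Let $T=N_2\cup N_{1,2}$. If $T=\emptyset$, Eq.~(\ref{rows1}) gives row and column sums at most 2, which proves both parts. Otherwise let $z_2=\mathrm{med}(\mathbf{x}_T)$, and let $H_2$ be a half of $T$ opposite to $o_2$. Put $e_i=0$ for $i\in H_2$ and $e_i=2\bar d(H_2)$ for $i\in T\setminus H_2$. By Eqs.~(\ref{detour}) and (\ref{half}),
\begin{equation}\label{second}
|x_i-z_2|+|z_2-o_2|\le|x_i-o_2|+e_i\qquad\text{for }i\in T.
\end{equation}

\textit{Case 1.1:} $o_2$ and $y_1$ are different elements of $A$. Then $|z_2-y_2|\le|z_2-o_2|$, so Eq.~(\ref{second}) gives $|x_i-y_2|\le|x_i-o_2|+e_i$ for $i\in T$. Together with Eq.~(\ref{shift}), (C1) and (C3), this yields
\begin{equation}\label{rows11}
\Delta_i\le e_i\quad(i\in N_2),\qquad\Delta_i\le e_i+2\bar d(H_1)\quad(i\in N_{1,2}).
\end{equation}

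\textit{Case 1.2:} $o_2$ and $y_1$ are the same element. Then $o_1$ is available for $F_2$, so $|z_2-y_2|\le|z_2-o_1|\le|z_2-o_2|+\delta$. By Eq.~(\ref{second}),
\[
|x_i-y_2|\le|x_i-o_2|+\delta+e_i\qquad\text{for }i\in T.
\]
We bound $\delta$ differently for the two kinds of agents in $T$. For $i\in N_2$, we use $\delta=|y_1-o_1|\le2\bar d(H_1)$. For $i\in N_{1,2}$, we use $\delta\le|x_i-o_1|+|x_i-o_2|$, which gives $|x_i-y_2|\le|x_i-o_1|+2d_i+e_i$. Since $y_1=o_2$, (C1) and (C3) then give
\[
c_i(\mathbf{y})\le\varphi_i\big(|x_i-o_2|,\,|x_i-o_1|+2d_i+e_i\big)\le3d_i+e_i.
\]
Therefore
\begin{equation}\label{rows12}
\Delta_i\le e_i+2\bar d(H_1)\quad(i\in N_2),\qquad\Delta_i\le e_i+2d_i\quad(i\in N_{1,2}).
\end{equation}

Define $W$ by Eq.~(\ref{rows1}) together with Eq.~(\ref{rows11}) or Eq.~(\ref{rows12}), according to the subcase. All row sums are at most 4, which proves (b). A column in $H_1$ has sum at most
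\[
\frac{2|N_1\setminus H_1|+2\max\{n_2,n_{1,2}\}}{|H_1|}\le2+\frac{2n_1}{n_1/2}=6.
\]
A column in $T$ has sum at most $2|T\setminus H_2|/|H_2|+2\le4$, and the other columns are zero. This proves (a).

\vspace{1.1ex}
\textit{Case 2:} $n_{1,2}>n_1$. Let $G=N_1\cup N_{1,2}$, $z=\mathrm{med}(\mathbf{x}_G)$, $u=|z-o_1|$ and $v=|z-o_2|$. Since $n_{1,2}>n_1\ge n_2$, every half $H$ of $G$ satisfies
\begin{equation}\label{sizes}
|H|\ge|G\setminus H|\qquad\text{and}\qquad|H|>n_1\ge n_2.
\end{equation}
As $o_1,o_2$ are different elements of $A$, we have $|z-y_1|\le\min\{u,v\}$ and $|z-y_2|\le\max\{u,v\}$. For $i\in N_{1,2}$, (C1) thus gives $c_i(\mathbf{y})\le\varphi_i(|x_i-z|+u,|x_i-z|+v)$. Using (C3) for these agents and the triangle inequality for the others, we get
\begin{equation}\label{basic}
\Delta_i\le\begin{cases}
D(x_i,z,o_1),&i\in N_1,\\
D(x_i,z,o_1)+D(x_i,z,o_2),&i\in N_{1,2},\\
v+\max\{u,v\},&i\in N_2.
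\end{cases}
\end{equation}

By Eq.~(\ref{sizes}), both halves of $G$ contain an agent of $N_{1,2}$. So $z$ lies in the interval spanned by the locations of $N_{1,2}$, and therefore $u,v\le mc(\mathbf{o})$. Eqs.~(\ref{detour}) and (\ref{basic}) now give $\Delta_i\le4\,mc(\mathbf{o})$ for all $i$, which is (b). For (a), we distinguish two positions of $z$.

\textit{Case 2.1:} $z$ lies strictly between $o_1$ and $o_2$, so $\delta=u+v>0$. For each $i\in N_{1,2}$, the point $z$ lies weakly between $x_i$ and $o_k$ for some $k\in\{1,2\}$. One of her detours is then zero, and the other is at most $2|x_i-z|\le2|x_i-o_k|$. Hence
\begin{equation}\label{own}
\Delta_i\le2d_i\qquad(i\in N_{1,2}).
\end{equation}

If $v\le u$, let $H$ be the half of $G$ opposite to $o_1$. Then $u\le\bar d(H)$, and Eq.~(\ref{basic}) gives
\[
\Delta_i\le0\quad(i\in N_1\cap H),\qquad
\Delta_i\le2\bar d(H)\quad(i\in(N_1\setminus H)\cup N_2).
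\]
With Eq.~(\ref{own}), the row sums are at most 2. The column sums are at most $2+2(|G\setminus H|+n_2)/|H|\le6$.

If $v>u$, then Eq.~(\ref{gap}) gives $\delta\le2\bar d(N_{1,2})$, and Eq.~(\ref{basic}) gives
\[
\Delta_i\le2u\le\frac{4u}{\delta}\,\bar d(N_{1,2})\quad(i\in N_1),\qquad
\Delta_i\le2v\le\frac{4v}{\delta}\,\bar d(N_{1,2})\quad(i\in N_2).
\]
With Eq.~(\ref{own}), the row sums are at most 4. The column sums are at most
\[
2+\frac{4(n_1u+n_2v)}{n_{1,2}(u+v)}\le6.
\]

\textit{Case 2.2:} $o_1$ and $o_2$ lie weakly on the same side of $z$. Let $H$ be a half of $G$ opposite to both. By Eqs.~(\ref{half}) and (\ref{basic}), $\Delta_i\le0$ for $i\in H$, and we take these rows to be zero. Also $u\le d_j$ for $j\in H$, and $v\le d_j$ for $j\in H\cap N_{1,2}$.

If $v\le u$, then
\[
\Delta_i\le4u\le4\bar d(H)\quad(i\in G\setminus H),\qquad
\Delta_i\le2u\le2\bar d(H)\quad(i\in N_2).
\]
The row sums are at most 4, and the column sums are at most 6 by Eq.~(\ref{sizes}).

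If $v>u$, then $v=u+\delta$. For $i\in N_{1,2}$, Eq.~(\ref{detour}) gives $D(x_i,z,o_1)\le2u$ and $D(x_i,z,o_2)\le2|x_i-z|\le2(d_i+u)$. Hence
\begin{equation}\label{rows22}
\Delta_i\le2\bar d(H)\quad(i\in N_1\setminus H),\qquad
\Delta_i\le4\bar d(H)+2d_i\quad(i\in N_{1,2}\setminus H).
\end{equation}
It remains to treat the agents of $N_2$, for whom $\Delta_i\le2v$. We form disjoint teams in $G$. Each $j\in H\cap N_{1,2}$ is a team by herself, and satisfies
\begin{equation}\label{team1}
2v\le2d_j.
\end{equation}
We also form as many disjoint pairs $\{j,l\}$ as possible with $j\in H\cap N_1$ and $l\in N_{1,2}\setminus H$. By Eq.~(\ref{gap}), each pair satisfies
\begin{equation}\label{team2}
2v=2u+2\delta\le2d_j+4d_l.
\end{equation}
The number of teams is
\[
|H\cap N_{1,2}|+\min\{|H\cap N_1|,|N_{1,2}\setminus H|\}=\min\{|H|,n_{1,2}\}\ge n_2.
\]
Assign a different team to each $i\in N_2$, and define row $i$ by Eq.~(\ref{team1}) or Eq.~(\ref{team2}). All row sums are at most 6. A column in $H$ receives at most 4 from Eq.~(\ref{rows22}) and at most 2 from the teams. A column in $N_{1,2}\setminus H$ receives 2 from Eq.~(\ref{rows22}) and at most 4 from the teams. The other columns are zero. This proves (a) in the last case.
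\qed
\end{proof}

\subsection{Proof of Theorem \ref{sc-upper}}

\begin{proof}
Max-variant costs are admissible, so Lemma~\ref{gsp} gives group strategyproofness. Summing Lemma~\ref{charging}(a) over $i$ gives, for every solution $\mathbf{o}$,
\[
sc(\mathbf{y})\le\sum_{j\in N}\Big(1+\sum_{i\in N}W_{ij}\Big)c_j(\mathbf{o})\le7\,sc(\mathbf{o}).
\]
By Proposition~\ref{sc-lower}, the ratio is exactly 7 and is optimal.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{tradeoff}}

\begin{proof}
Let the mechanism have ratio $\beta<5$ for the maximum cost, and choose $\varepsilon\in(0,1)$ with $\beta(1+\varepsilon)<5$. Let $n_1=\lceil n/2\rceil$, $n_2=\lfloor n/2\rfloor$ and
\[
A=\{-L,-4,0,2\},\qquad L\ge12.
\]
When all agents are at $1-\varepsilon$, some facility $F_k$ is not at 0. From now on, keep the agents outside $N_k$ at $1-\varepsilon$. Fix an agent $j\in N_k$, and let $S=N_k\setminus\{j\}$, which is nonempty. Let $g(s,t)$ be the location of $F_k$ when all agents of $S$ report $s$ and $j$ reports $t$.

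\vspace{1.1ex}\noindent\textbf{Claim 2.} $g(s,t)\ne0$ for all $s,t$, and $g(-L/2,-L/2)=-4$.

The unique location nearest to $1-\varepsilon$ is 0, and $g(1-\varepsilon,1-\varepsilon)\ne0$. So the first statement follows from Claim 1. When all of $N_k$ is at $-4$, the optimal maximum cost is at most 1, while placing $F_k$ at $-L$ or 2 costs at least 6. Hence $g(-4,-4)=-4$. The unique location nearest to $-L/2$ is $-4$, so Claim 1 gives the second statement.

\vspace{1.1ex}\noindent\textbf{Claim 3.} $g(s,1)=2$ for all $s$.

First let $S$ be at $-1-\varepsilon$ and $j$ at 1. Placing $F_k$ at 0 and the other facility at 2 gives maximum cost $1+\varepsilon$. Placing $F_k$ at $-4$ or $-L$ gives $j$ a cost of at least $5>\beta(1+\varepsilon)$. By Claim 2, $g(-1-\varepsilon,1)=2$. Agents at $-1-\varepsilon$ strictly prefer $-4$ to 2. So Claim 1, applied to $S$, gives $g(s,1)\ne-4$ for all $s$. Thus $g(s,1)\in\{-L,2\}$ for all $s$.

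Suppose that $g(s,1)=-L$ for some $s$. Agents at $-L/2$ strictly prefer $-L$ to 2, so Claim 1 gives $g(-L/2,1)=-L$. In this profile $j$ has cost $L+1$. By Claim 2, she can lower it to 5 by reporting $-L/2$. This contradiction proves Claim 3.

\vspace{1.1ex}
Finally, let $S$ be at $-L$ and $j$ at $2-L/2$. By Claim 3, $j$ can obtain location 2, at distance $L/2$, by reporting 1. Her distance to $-L$ is $L/2+2$, so strategyproofness implies that $F_k$ is not at $-L$. It is therefore at $-4$ or further right, and the sum cost is at least $(n_k-1)(L-4)+L/2-6$. Placing $F_k$ at $-L$ and the other facility at 0 costs at most $L/2+2+n$. As $n_k\ge\lfloor n/2\rfloor$, the ratio for the sum cost is at least
\[
\frac{(\lfloor n/2\rfloor-1)(L-4)+L/2-6}{L/2+2+n}.
\]
This holds for every $L\ge12$, and the expression tends to $2\lfloor n/2\rfloor-1$ as $L\to\infty$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{mc-upper}}

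\begin{proof}
By Lemma~\ref{charging}(b), \textit{Mechanism 1} has ratio at most 5 for the maximum cost. With Theorem~\ref{sc-upper}, this shows that $\alpha\ge7$ and $\beta\ge5$ suffice.

Conversely, Proposition~\ref{sc-lower} forces $\alpha\ge7$. If $\beta<5$, Theorem~\ref{tradeoff} gives $\alpha\ge n-2$ for every $n\ge4$, which is impossible for a constant. In particular, the ratio of \textit{Mechanism 1} for the maximum cost is exactly 5.
\qed
\end{proof}

\subsection{Proof of Proposition \ref{three}}

\begin{proof}
\textbf{Group strategyproofness.}
The proof of Lemma~\ref{median} works for the $k$th smallest point with any fixed $k$, so the lemma also holds for $\mathrm{lt}$. If $N_2\neq\emptyset$, the point $z_2$ is the median of $\mathbf{x}_{N_2}$ together with $n_2-1$ dummy points at $y_1$.

Consider a misreport by $S$ that changes the output. If $n_{1,2}>0$, some agent of $S\cap N_{1,2}$ does not gain, by Lemma~\ref{median}(b). If $n_{1,2}=0$ and $\mathrm{lt}(\mathbf{x}_{N_1})$ changes, some agent of $S\cap N_1$ does not gain, by Lemma~\ref{median}(a). Otherwise $y_1$ and the dummy points are unchanged and $z_2$ changes. Then some agent of $S\cap N_2$ does not gain, again by Lemma~\ref{median}(a).

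\textbf{Approximation ratio.}
Let $\mathbf{o}$ be any solution and $r=mc(\mathbf{o})$.

\textit{Case 1:} $n_{1,2}>0$. Both $o_1$ and $o_2$ are within $r$ of $\mathrm{lt}(\mathbf{x}_{N_{1,2}})$, and hence so are $y_1$ and $y_2$. Thus $|y_k-o_k|\le2r$ for $k=1,2$, and every cost is at most $3r$.

\textit{Case 2:} $n_{1,2}=0$. Both $o_1$ and $y_1$ are within $r$ of $\mathrm{lt}(\mathbf{x}_{N_1})$. So $|y_1-o_1|\le2r$, and the agents of $N_1$ have cost at most $3r$. Let $i\in N_2$. If $o_2$ and $y_1$ are different elements, then $|y_2-o_2|\le2|z_2-o_2|\le2r$, and her cost is at most $3r$. Otherwise $o_1$ is available for $F_2$. Since $z_2$ lies weakly between $x_i$ and $y_1=o_2$,
\[
|x_i-y_2|\le|x_i-z_2|+|z_2-o_1|\le|x_i-o_2|+|y_1-o_1|\le3r.
\]

So $mc(\mathbf{y})\le3\,mc(\mathbf{o})$ in both cases. It follows that $sc(\mathbf{y})\le3n\,mc(\mathbf{o})\le3n\,sc(\mathbf{o})$.
\qed
\end{proof}

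\subsection{Proof of Theorem \ref{norms}}

\begin{proof}
Group strategyproofness is Lemma~\ref{gsp}, and the bound 5 follows from Lemma~\ref{charging}(b).

Let $\mathbf{c}$ and $\mathbf{d}$ be the cost vectors of $\mathbf{y}$ and $\mathbf{o}$. Take $W$ from Lemma~\ref{charging}(a), and let $M=(I+W)/7$, where $I$ is the identity matrix. Then $\mathbf{c}\le7M\mathbf{d}$, and all row and column sums of $M$ are at most 1. If some row has sum below 1, then so does some column, and we raise their common entry until one of the two sums is 1. After at most $2n$ such steps we obtain a doubly stochastic matrix $M'\ge M$.

By the Birkhoff--von Neumann theorem, $M'$ is a convex combination $\sum_{\pi}\lambda_\pi Q_\pi$ of permutation matrices. Since the norm is monotone and symmetric,
\[
\|\mathbf{c}\|\le7\|M'\mathbf{d}\|\le7\sum_\pi\lambda_\pi\|Q_\pi\mathbf{d}\|=7\|\mathbf{d}\|,
\]
as required.
\qed
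\end{proof}

\end{document}
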